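# The Frequency Budget of Rotation Equivariant Local Texture Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local texture estimator (LTE) performs arbitrary-scale super-resolution by predicting a list of sinusoids at each pixel, and it has recently been made rotation equivariant. We ask how long this list must be to reproduce textures made of $K$ plane waves. We allow any continuous encoder and any piecewise affine output head, and require exact reproduction on every compact family of textures with exactly $K$ distinct nonzero frequencies. The plain LTE then needs $2K$ frequencies. The equivariant LTE with $t$ orientations needs $4K$ if $t$ is even and $2K$ if $t$ is odd, rounded up to a multiple of $t$. These counts are sharp, and they follow from one formula valid for every finite subgroup of $O(d)$, $d\ge2$. Below the threshold we find the sharp error rate for planar textures with fixed distinct wavelengths, unit amplitudes, and uniform directions and phases. For even $t$, $K\le M<4K$ frequencies and a head of bounded complexity, the least mean squared error of an $L$-Lipschitz encoder has order $L^{-1-\min\{M-K,\,M/2\}}$. Finally, tying opposite orientation channels removes the extra factor of two while keeping equivariance.

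**Index Terms.** Arbitrary-scale super-resolution, rotation equivariance, local texture estimator, equivariant obstruction theory.

## 1 Introduction

Arbitrary-scale image super-resolution (ASISR) represents an image by one local function per low-resolution pixel. An encoder computes a latent code, and an implicit neural representation (INR) converts the code into a function of a continuous coordinate [2]–[4]. Xie, Fu, Xu and Meng [1] made this pipeline rotation equivariant (Rot-E). They divide the code into $t$ orientation channels that shift cyclically under rotation, and they bound the equivariance error of the resulting networks.

Repetitive textures are a main motivation of [1]. Of the three INRs treated there, only LTE [3] can reproduce a plane wave of arbitrary direction exactly. LIIF [2] is piecewise affine, and OPE [4] uses fixed frequencies, whereas the LTE code contains the frequencies themselves. This suggests a question about the size of the code: *how many frequencies must a Rot-E LTE predict to reproduce $K$ superposed waves?*

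For a single texture, $K$ frequencies suffice. For a family of textures, two difficulties arise. First, turning $\cos(\xi\cdot x)$ continuously through a half turn restores the image but replaces $\xi$ by $-\xi$. A continuous encoder must therefore pass the wave from one output to another on the way. Second, a symmetric texture forces several orientation channels to predict the same wave. The difficulties interact, since a wave may need to be passed on while the texture stays symmetric. We determine their combined cost.

The contributions are as follows.

(1) For every finite group $S\le O(d)$, $d\ge2$, we prove that a continuous Rot-E LTE can reproduce every compact family of $K$-wave textures if and only if it has at least $\kappa(S)K$ frequencies. The integer $\kappa(S)$ is explicit. It equals $2$ for the plain LTE on images and $4$ for the p4, p8 and p16 models.

(2) We show that a smaller code misses a definite number of waves on some texture. The resulting error has a positive lower bound that does not depend on the encoder.

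(3) For planar rotation groups and a model of random textures with fixed wavelengths, we determine the exact power of the Lipschitz constant that governs the least mean squared error.

(4) We give a tied code that is equivariant and has the same threshold and error exponent as a plain LTE with the same number of sinusoids.

Sec. 2 reviews related work, Sec. 3 states the results, and Sec. 4 concludes. All proofs are in the supplementary material that follows. The study is theoretical and reports no experiments.

## 2 Related Work

### 2.1 Rotation Equivariant Super-resolution

The orientation channels of [1] carry the regular representation, as in group convolutional networks [5]. Other feature types, including quotient representations, are studied in [6]. An equivariant map cannot reduce the symmetry of its input [7], and a restricted feature type can increase it [8]. Our lower bounds use the first of these facts. The theory in [1] concerns equivariance error and does not address the code size needed for reconstruction.

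### 2.2 Obstructions to Continuous Prediction

A continuous map cannot list $K$ unordered planar points in $K$ ordered outputs. This is the responsibility problem of Zhang, Hare and Prügel-Bennett [9], studied further by Hayes, Saitis and Fazekas [10]. These works do not count spare outputs or impose equivariance on them. Dym, Lawrence and Siegel [11] replace discontinuous canonicalizations by weighted frames and bound the size of such frames. Their count concerns whole group elements, while ours concerns individual outputs that are reused between waves.

The underlying topology goes back to Smale [12] and Vassiliev [13] on root finding. For signed permutations, the relevant Schwarz genus was computed by De Concini and Salvetti [14]. Our count for the trivial group belongs to this circle of ideas. The main new part is the equivariant problem, where the group acts on the textures with fixed points, and the error law that these fixed points produce.

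We use a product Borsuk–Ulam theorem [16], Nazarov's inequality [17] and equivariant obstruction theory [19]. Lemma 3 is a labelled version of a connectivity result of Babson and Kozlov [15].

## 3 Frequency Budget of the Rot-E LTE

### 3.1 Preliminary Knowledge

Let $d\ge2$, and let $S\le O(d)$ be a finite group with $t$ elements. The setting of [1] is $d=2$ and $S=C_t$, the group of rotations by multiples of $2\pi/t$. The plain LTE is the case $t=1$.

**Textures.** A *$K$-wave texture* is a function
$$r(x)=\sum_{k=1}^K\operatorname{Re}\big(c_ke^{\mathrm i\xi_k\cdot x}\big),\qquad c_k\ne0,\quad \xi_k\ne0,\quad \xi_k\ne\pm\xi_{k'}\ \ (k\ne k').$$
Its parameters are unique up to permutations and the changes $(\xi_k,c_k)\mapsto(-\xi_k,\bar c_k)$. We use the quotient topology. The group acts by $\pi_Br(x)=r(B^{-1}x)$. A *texture family* is a compact $S$-invariant set of $K$-wave textures. In such a family, waves neither vanish nor collide.

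**Ring family.** Fix $0=\rho_0<\rho_1<\dots<\rho_K$ and put $\eta=\frac12\min_k(\rho_k-\rho_{k-1})$. The family $\mathcal R$ consists of the textures
$$r(x)=\sum_{k=1}^K\cos(\rho_k\theta_k\cdot x+\phi_k),\qquad \theta_k\in\mathbb S^{d-1},\quad \phi_k\in\mathbb R/2\pi\mathbb Z .$$
We give it the quotient of the standard metric on directions and phases.

**Encoder.** For each $A\in S$, the code $F^A$ consists of $n$ frequencies $\tilde F^A_j\in\mathbb R^d$ and $2n$ real amplitudes $a^A_j,b^A_j$. A *Rot-E encoder* on a texture family is any continuous map $r\mapsto(F^A(r))_{A\in S}$ with $F^A(\pi_Br)=F^{B^{-1}A}(r)$.

We call $s=(A,j)$ a *slot*. There are $M=nt$ slots, and $S$ acts freely on them by $Bs=(BA,j)$. The input layer of [1, Sec. 3.2.2] evaluates channel $A$ at $A^{-1}x$. After absorbing a factor $\pi$, slot $s$ therefore has spatial frequency $\omega_s=A\tilde F^A_j$. Equivariance is equivalent to
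$$\omega_{Bs}(\pi_Br)=B\omega_s(r),\qquad a_{Bs}(\pi_Br)=a_s(r),\qquad b_{Bs}(\pi_Br)=b_s(r).\tag{1}$$

**Local function.** The output is
$$f_r(x)=\psi\Big(\big(a_s\cos(\omega_s\cdot x),\ b_s\sin(\omega_s\cdot x)\big)_s\Big).\tag{2}$$
The *head* $\psi:\mathbb R^{2M}\to\mathbb R$ has *$P$ pieces* if its domain splits into at most $P$ Borel sets, on each of which it is affine. This includes the orientation pooling of [1] followed by any ReLU network. Our constructions use only the *linear head*, which adds its inputs and has the form used in [1].

Fix a ball $\Omega$ of radius $R$ centred at the pixel, and put
$$\operatorname{Err}(r)=\frac1{|\Omega|}\int_\Omega|f_r-r|^2 .$$
On $\mathcal R$, we say that slot $s$ *carries* wave $k$ if $\omega_s$ is at distance less than $\eta$ from $\xi_k$ or $-\xi_k$. A slot carries at most one wave. A wave is *missed* if no slot carries it.

### 3.2 The Exact Budget

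For a nonzero linear subspace $V\subseteq\mathbb R^d$, let
$$S_V=\{B\in S:\ B|_V=\pm\mathrm{id}_V\},\qquad\text{and put}\qquad \kappa=\kappa(S)=\max_V\ |S_V|\dim V .$$

**Theorem 1.** *Let $K,n\ge1$ and $M=nt$.*

*(a) If $M\ge\kappa K$, then every family of $K$-wave textures has a Rot-E encoder for which the linear head gives $f_r=r$ on all of $\mathbb R^d$, for every $r$ in the family.*

*(b) If $M<\kappa K$, then every Rot-E encoder on $\mathcal R$ misses at least $K-\lfloor M/\kappa\rfloor$ waves of some $r\in\mathcal R$. For this $r$ and every head with $P$ pieces, $\operatorname{Err}(r)\ge c_0$, where $c_0>0$ depends only on $d,K,M,P,\eta$ and $R$.*

The factor $\dim V$ is the cost of passing on a wave whose direction moves in $V$. The factor $|S_V|$ is the duplication forced by symmetry. Part (a) shows that no other configuration costs more, even when rotations permute the waves of a texture.

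A planar rotation with a real eigenvector is $\pm I$. Hence $\kappa(C_t)=2\,|C_t\cap\{\pm I\}|$, which gives the following result.

**Corollary 1.** *For $d=2$ and $S=C_t$, the least number of frequencies per orientation that suffices for exact reproduction of every family of $K$-wave textures is*
$$n=\lceil 4K/t\rceil\quad(t\text{ even}),\qquad n=\lceil 2K/t\rceil\quad(t\text{ odd}).$$

### 3.3 Error Below the Budget

Theorem 1(b) concerns the worst texture. A steep encoder can confine its failures to a small set, so we next consider the average error.

Let $d=2$ and $S=C_t$. Draw $r\in\mathcal R$ with independent uniform directions and phases. Let $\mathcal E(L)$ be the infimum of $\mathbb E\operatorname{Err}(r)$ over all $L$-Lipschitz Rot-E encoders and all heads with $P$ pieces.

**Theorem 2.** *Suppose $K\le M<\kappa K$, and put*
$$q=\begin{cases}1+M-K,& t\text{ odd},\\ 1+\min\{M-K,\ M/2\},& t\text{ even}.\end{cases}$$
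*There are positive constants $c,C,L_0$, depending only on $K,n,t,P,R$ and the $\rho_k$, such that*
$$cL^{-q}\le\mathcal E(L)\le CL^{-q}\qquad(L\ge L_0).$$
*If $M\ge\kappa K$, then $\mathcal E(L)=0$ for all sufficiently large $L$.*

Up to $M=2K$, each spare slot raises the exponent by one. From there the plain LTE is exact. For even $t$, the Rot-E LTE instead enters a second regime, where raising the exponent by one takes two slots. This regime is caused by the textures with $r(-x)=r(x)$. They have probability zero, but their neighbourhood determines the order of the average error.

### 3.4 An Improved Code

Let $d=2$ and let $t$ be even. Call a code *tied* if, for all $A$ and $j$,
$$\tilde F^{-A}_j=\tilde F^A_j,\qquad a^{-A}_j=a^A_j,\qquad b^{-A}_j=-b^A_j .\tag{3}$$
Cyclic shifts preserve (3). Slots $s$ and $-s$ now produce identical terms in (2), so only $M'=nt/2$ slots need to be stored and evaluated.

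**Theorem 3.** *Let $S=C_t$ with $t$ even. Tied Rot-E encoders can reproduce every family of $K$-wave textures exactly if and only if $M'\ge2K$. If $K\le M'<2K$, their least mean squared error in the setting of Theorem 2 has order $L^{-(1+M'-K)}$.*

These are the threshold and the exponent of a plain LTE with $M'$ slots. In the plane, the additional factor of two is therefore a cost of the regular representation, and equivariance itself does not require it.

### 3.5 Typical Examples and Sampled Inputs

The table lists $\kappa$ for common groups, with a subspace that attains the maximum.

| Group | $d$ | Subspace $V$ | $\kappa$ |
|---|---|---|---|
| trivial | any | $\mathbb R^d$ | $d$ |
| $C_t$ or dihedral $D_t$, $t$ odd | 2 | $\mathbb R^2$ | 2 |
| $C_t$ or dihedral $D_t$, $t$ even | 2 | $\mathbb R^2$ | 4 |
| rotations of the cube | 3 | a fourfold axis | 8 |
| all symmetries of the cube | 3 | a fourfold axis | 16 |

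For example, 128 sinusoids guarantee exact reproduction of 64 waves with the plain LTE. They guarantee 32 waves with the p4, p8 or p16 model, and 64 with the tied code.

An encoder that sees only samples is a special case of our encoders, so the lower bounds apply to it. Below the Nyquist frequency, the constructions also need only samples.

**Proposition 1.** *Let $\delta$ be the mesh size, and suppose all frequencies of a texture family have norm less than $\pi/\delta$. Then every encoder on the family is a continuous function of the patch $(r(\delta m))_{m\in\{-2K,\dots,2K\}^d}$. If the family is $\mathcal R$, the Euclidean distance between patches is equivalent to the metric of Sec. 3.1. If $S$ preserves the grid, the encoder extends to a continuous equivariant map on all patches.*

**Remark 1.** For $S=C_t$, our lower bounds use (1) only for $B=\pm I$. They thus apply to discretized p8 and p16 encoders that are exact under the half turn about the pixel, even though equivariance at $45^\circ$ is approximate. They also allow arbitrary constant phase shifts in (2).

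## 4 Conclusion

For continuous encoders and piecewise affine heads, we have determined the number of frequencies that a Rot-E LTE needs on compact families of $K$-wave textures. For planar rotation groups and the ring family, we have also found the error rate below that number, and a tied code that removes the cost of the regular representation.

The upper bounds construct continuous or Lipschitz encoders. They do not show that a given network will learn them, or that tying improves PSNR on natural images. The constant $c_0$ is small for small windows and decreases with $P$, so a large head can make the unavoidable error small. In dimension three and higher, the best layout of slots among all equivariant layouts remains to be determined.

## Supplementary Material

### A. Proof of Theorem 1(b)

We use the following product Borsuk–Ulam theorem (cf. [16]). *Let $I$ be finite, and let $g_k:(\mathbb S^p)^I\to\mathbb R^p$, $k\in I$, be continuous. If each $g_k$ is odd in variable $k$ and even in the others, then the $g_k$ have a common zero.* Indeed, they form a section of a vector bundle over $(\mathbb{RP}^p)^I$ whose top Stiefel–Whitney class is $\prod_kx_k^p\ne0$.

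**Lemma 1.** *Let $V$ have dimension $e$ and unit sphere $\mathbb S(V)$, and let $I\subseteq\{1,\dots,K\}$. Let $u_1,\dots,u_m:\mathbb S(V)^I\to\mathbb R^d$ be continuous and even in each variable. Then there is $\theta$ such that, for every $k\in I$, the number of $j$ with $\min_\pm|u_j(\theta)\pm\rho_k\theta_k|<\eta$ is either $0$ or at least $e$.*

*Proof.* The case $e=1$ is trivial. Otherwise put
$$z_{jk}=(\eta-|u_j-\rho_k\theta_k|)_+-(\eta-|u_j+\rho_k\theta_k|)_+ .$$
The two terms are never both positive, so $z_{jk}\ne0$ exactly for the indices being counted. Also, $z_{jk}$ is odd in $\theta_k$ and even in the other variables.

Apply the theorem above to $g_k=\big(\sum_jj^lz_{jk}\big)_{l=0}^{e-2}$. At a common zero, each vector $(z_{jk})_j$ lies in the kernel of a Vandermonde matrix with $e-1$ rows. It is therefore zero or has at least $e$ nonzero entries. ∎

The next lemma uses Nazarov's inequality [17]. *There is an absolute constant $C_0\ge1$ with the following property. If $g$ is a linear combination of at most $J+1$ exponentials $e^{\mathrm i\nu\tau}$ with real $\nu$, and $E$ is a subset of positive measure of an interval $U$, then*
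$$\sup_U|g|\le(C_0|U|/|E|)^J\sup_E|g|.$$

**Lemma 2.** *Let $r\in\mathcal R$. Suppose one of its frequencies $\xi$ satisfies $|\omega_s\pm\xi|\ge\eta/2$ for all $s$ and both signs. Put $J=2M+2K$ and $\lambda=\min\{1,R\eta/(2\pi J)\}$. Then every head with $P$ pieces gives*
$$\operatorname{Err}(r)\ge c_0:=\frac1{8P}\Big(\frac{\lambda}{2C_0dP}\Big)^{2J}.$$

*Proof.* A single affine piece of the head is used on a set $E\subseteq\Omega$ with $|E|\ge|\Omega|/P$. On $E$, the difference $f_r-r$ equals an exponential sum $g$. Its coefficient at $\xi$ has modulus $1/2$. It has at most $J$ other frequencies $\nu$, including $0$, all at distance at least $\eta/2$ from $\xi$.

For each such $\nu$, put $h=\pi\lambda(\xi-\nu)/|\xi-\nu|^2$, so that $|h|\le R/J$. The operator
$$g\mapsto\tfrac12\big(g-e^{-\mathrm i\nu\cdot h}g(\cdot+h)\big)$$
removes the frequency $\nu$. It multiplies the coefficient at $\xi$ by a number of modulus $\sin(\pi\lambda/2)\ge\lambda$. Applying all these operators and evaluating at $0$ gives $\sup_\Omega|g|\ge\lambda^J/2$.

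By Markov's inequality, $|g|^2\le2P\operatorname{Err}(r)$ on a set $E'\subseteq E$ with $|E'|\ge|\Omega|/(2P)$. Let $x_0$ maximize $|g|$ on $\overline\Omega$. As in [18], use polar coordinates at $x_0$. Let $U_v$ be the segment from $x_0$ to $\partial\Omega$ in direction $v$. Then
$$|\Omega|=\frac1d\int|U_v|^d\,dv,\qquad |E'|\le\int|U_v|^{d-1}\,|E'\cap U_v|\,dv .$$
So some nontrivial segment has $|E'\cap U_v|\ge|U_v|/(2dP)$. Nazarov's inequality on this segment gives $\lambda^J/2\le(2C_0dP)^J\sqrt{2P\operatorname{Err}(r)}$. ∎

*Proof of Theorem 1(b).* Choose $V$ with $|S_V|\dim V=\kappa$. Consider the textures
$$r_\theta(x)=\sum_k\cos(\rho_k\theta_k\cdot x),\qquad\theta\in\mathbb S(V)^K .$$
Each is fixed by $S_V$. By (1), $\omega_{Bs}(r_\theta)=B\omega_s(r_\theta)$ for $B\in S_V$. Since $B\theta_k=\pm\theta_k$, the slots $s$ and $Bs$ carry the same wave, or both carry none.

Choose one slot from each of the $M/|S_V|$ orbits of $S_V$. Their frequencies are even in every $\theta_k$. By Lemma 1, there is $\theta$ at which every carried wave is carried by at least $\dim V$ of the chosen slots. Hence at most $M/\kappa$ waves are carried. Lemma 2 gives the error bound. ∎

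### B. Allocating Waves to Slots

For disjoint nonempty finite sets $\Lambda_1,\dots,\Lambda_p$, let $Y(m;\Lambda_1,\dots,\Lambda_p)$ be the set of nonnegative arrays $(y_{s\ell})$, with $m$ rows and with columns $\ell\in\bigcup_k\Lambda_k$, such that

- each row has at most one nonzero entry, and
- $\sum_s\sum_{\ell\in\Lambda_k}y_{s\ell}=1$ for each $k$.

This is a finite cell complex whose cells are products of simplices. For $p=0$ it is a point. Below, $(-1)$-connected means nonempty.

**Lemma 3.** *If $m\ge p$, then $Y(m;\Lambda_1,\dots,\Lambda_p)$ is $(m-p-1)$-connected.*

*Proof.* We use induction on $m$. The cases $p=0$ and $m=p$ are clear, so let $m>p\ge1$ and put $c=m-p-1$. Let $Y'$ be the subcomplex on which the last row is zero. It is $(c-1)$-connected by induction.

For $\ell\in\Lambda_k$, let $Z_\ell$ be the subcomplex on which the last row vanishes outside column $\ell$. The $Z_\ell$ cover the whole space, and any two of them intersect in $Y'$.

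The space $Z_\ell$ is the mapping cylinder of the map
$$Y'\to Y\big(m-1;(\Lambda_{k'})_{k'\ne k}\big)$$
that deletes block $k$. At cylinder coordinate $\tau$, one multiplies block $k$ by $1-\tau$ and puts $\tau$ in position $(m,\ell)$. By induction, the target is $c$-connected. So $Z_\ell$ and the pair $(Z_\ell,Y')$ are $c$-connected.

Up to homotopy equivalence relative to $Y'$, each $Z_\ell$ is then obtained from $Y'$ by attaching cells of dimension greater than $c$ [20, Prop. 4.15]. Thus the whole space is obtained, up to homotopy, by attaching such cells to one $Z_\ell$. It is therefore $c$-connected. ∎

**Labels.** Put $\Lambda_k=\{(k,+),(k,-)\}$, and write $-\ell$ for the label opposite to $\ell$. A *labelled texture* is a family $(\xi_\ell,c_\ell)_\ell$ with $\xi_{-\ell}=-\xi_\ell$ and $c_{-\ell}=\bar c_\ell$, in which the labels $(k,+)$ give the parameters of a texture.

Let $\mathcal W$ be the group of permutations of the labels that commute with $\ell\mapsto-\ell$. Let $Y=Y(M;\Lambda_1,\dots,\Lambda_K)$, with rows indexed by slots. An element $(w,B)\in\mathcal W\times S$ acts by
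$$(\xi_\ell,c_\ell)_\ell\mapsto(B\xi_{w^{-1}\ell},\,c_{w^{-1}\ell})_\ell,\qquad (y_{s\ell})\mapsto(y_{B^{-1}s,\,w^{-1}\ell}).$$
For $H\le\mathcal W\times S$, let $o(H)$ be its number of orbits on the waves $\{1,\dots,K\}$.

**Lemma 4.** *Let $\Gamma\le\mathcal W\times S$ act simplicially on a finite simplicial complex $N$. Suppose the stabilizer $H$ of each simplex $\sigma$ fixes $\sigma$ pointwise, meets $\mathcal W$ trivially, and satisfies*
$$\dim\sigma+o(H)\le M/|H|.\tag{4}$$
*Then there is a $\Gamma$-equivariant Lipschitz map $N\to Y$.*

*Proof.* Such an $H$ embeds in $S$, so it acts freely on the slots. An $H$-fixed array is determined by the rows of $M/|H|$ orbit representatives, and these rows can be chosen independently.

Let $O$ be an orbit of waves, and put $\Lambda_O=\bigcup_{k\in O}\Lambda_k$. In a fixed array, all waves of $O$ receive equal total weight. That weight is $1$ exactly when the representative rows have total weight $|O|/|H|$ on $\Lambda_O$. Rescaling gives a homeomorphism
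$$Y^H\cong Y\big(M/|H|;(\Lambda_O)_O\big).$$
By Lemma 3 and (4), $Y^H$ is $(\dim\sigma-1)$-connected.

We now build the map by induction over skeleta. Choose one simplex $\sigma$ in each orbit. Its boundary has already been mapped into $Y^H$. Extend the map over $\sigma$ within $Y^H$, and translate by $\Gamma$. This gives a continuous equivariant map $y$.

Choose a Lipschitz array-valued map $y'$ within $1/(4M)$ of $y$ in every entry, and average it over $\Gamma$ to make it equivariant. The entries of $(y'-1/(4M))_+$ vanish wherever those of $y$ do. Each block has an entry at least $1/(2M)$, because each block of $y$ has an entry at least $1/M$. Dividing each block by its sum gives the required map. ∎

**From arrays to codes.** Suppose each labelled texture is assigned a nonnegative array $y$ with at most one nonzero entry per row. For $\ell\in\Lambda_k$, put
$$\beta_{s\ell}=\frac{(y_{s\ell}-\frac1{2M})_+}{\max\Big\{\frac12,\ \sum_{s'}\sum_{\ell'\in\Lambda_k}(y_{s'\ell'}-\frac1{2M})_+\Big\}},$$
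and define
$$\omega_s=\sum_\ell\min\{1,2My_{s\ell}\}\,\xi_\ell,\qquad a_s-\mathrm ib_s=\sum_\ell\beta_{s\ell}c_\ell .\tag{5}$$
These formulas are Lipschitz in $(y,\xi,c)$ on bounded sets. If the assignment of $y$ is continuous and equivariant under relabellings and $S$, then (5) is independent of the labelling and satisfies (1). It thus defines a Rot-E encoder.

Whenever $\beta_{s\ell}>0$, we have $\omega_s=\xi_\ell$. The linear head therefore gives
$$f_r(x)=\sum_k\mu_k\operatorname{Re}\big(c_ke^{\mathrm i\xi_k\cdot x}\big),\qquad \mu_k=\sum_s\sum_{\ell\in\Lambda_k}\beta_{s\ell}\in[0,1].\tag{6}$$
If $y\in Y$, each block has sum $1$ and at most $M$ nonzero entries. The sum in the denominator of $\beta$ is then at least $1/2$. Hence every $\mu_k=1$, and $f_r=r$.

### C. Proof of Theorem 1(a)

Let $\tilde X$ be the compact set of all labellings of the textures in the family, and put $\Gamma=\mathcal W\times S$. By (5) and (6), it suffices to find a continuous equivariant map $\tilde X\to Y$.

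Write $\xi_k=\varrho_k\theta_k$ with $\varrho_k>0$ and $\theta\in T=(\mathbb S^{d-1})^K$. By compactness, there is $\gamma>0$ such that on $\tilde X$
$$|\theta_k\pm\theta_{k'}|+|\varrho_k-\varrho_{k'}|\ge\gamma\qquad(k\ne k',\text{ both signs}).\tag{7}$$

**A triangulation.** Identify $\mathbb S^{d-1}$ radially with the boundary of a polytope invariant under $S$ and $-I$. Repeated barycentric subdivision of the product complex gives a $\Gamma$-invariant triangulation of $T$ in which a simplex mapped to itself is fixed pointwise. Take it so fine that each $\theta_k$ varies by less than $\gamma/2$ on every simplex.

**A complex that records ties.** At a vertex $v$, call waves $k$ and $k'$ *parallel* if $v_k=\pm v_{k'}$. An *ordering at $v$* is a total order on each class of parallel waves.

Let $N$ have as vertices the pairs $(v,\prec)$, where $\prec$ is an ordering at $v$. A set of such pairs spans a simplex when their first components are distinct and span a simplex of $T$. The group $\Gamma$ acts on $N$ in the natural way.

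Consider a point of $\tilde X$ whose direction $\theta$ has barycentric coordinates $(\tau_v)_v$. If $\tau_v>0$ and $k\ne k'$ are parallel at $v$, then (7) gives $\varrho_k\ne\varrho_{k'}$. So the radii define an ordering $\prec_v$ at $v$, which is locally constant on the open set $\{\tau_v>0\}$. Hence $\sum_v\tau_v\cdot(v,\prec_v)$ defines a continuous equivariant map $\tilde X\to N$.

**Stabilizers.** It remains to check the hypotheses of Lemma 4. Let $H$ be the stabilizer of a simplex $\sigma$ of $N$. It fixes the underlying simplex of $T$ pointwise, so it fixes each vertex $(v,\prec)$ of $\sigma$.

An element of $H\cap\mathcal W$ preserves each class of parallel waves and its order, so it fixes every wave. It changes no sign, since $v_k\ne-v_k$. Thus $H\cap\mathcal W$ is trivial.

For each orbit $O$ of waves, choose $k\in O$ and let $H_k$ be its stabilizer. Each $h=(w,B)\in H_k$ acts on $\Lambda_k$ by a sign $\chi(h)$. Put
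$$V_O=\{u\in\mathbb R^d:\ Bu=\chi(h)u\ \text{ for all }h=(w,B)\in H_k\}.$$
A point of $T^H$ is determined by the directions of the chosen waves, and $T^H\cong\prod_O\mathbb S(V_O)$. Since $T^H$ is nonempty, each $V_O$ is nonzero.

The group $H_k$ embeds in $S_{V_O}$. Hence $\dim V_O\le\kappa/|H_k|=\kappa|O|/|H|$. The simplex underlying $\sigma$ lies in $T^H$, so
$$\dim\sigma+o(H)\le\sum_O\dim V_O\le\frac{\kappa K}{|H|}\le\frac M{|H|}.$$
Lemma 4 gives an equivariant map $N\to Y$. Its composition with $\tilde X\to N$ completes the proof. ∎

### D. Proof of Theorem 2

Write $\theta_k=(\cos\alpha_k,\sin\alpha_k)$. The constants $c$ and $C$ may change from line to line.

**Lower bound.** Let $L\ge1$, and suppose a wave is missed at some texture. Changing the angles and phases by at most $c/L$ moves every $\omega_s$ and $\xi_k$ by at most $\eta/4$. Lemma 2 then gives $\operatorname{Err}\ge c_0$ throughout this neighbourhood. It suffices to show that such neighbourhoods have total probability at least $cL^{-q}$.

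*Case $K\le M<2K$.* Here $q=M-K+1\le K$. Choose a set $I$ of $q$ waves. Define a Lipschitz map $p:\mathbb R/2\pi\mathbb Z\to\mathbb R/2\pi\mathbb Z$ by $p(\tau)=2\tau$ on $[0,\pi]$ and $p(\tau)=-2\tau$ on $[\pi,2\pi]$. It satisfies $p(\tau+\pi)=-p(\tau)$.

For $k\in I$, put
$$\alpha_k=\zeta_k+\tau_k,\qquad \phi_k=p(\tau_k).$$
If $\zeta_k$ and $\tau_k$ are independent and uniform, so are $\alpha_k$ and $\phi_k$.

Fix all $\zeta_k$ and all waves outside $I$. The texture is unchanged by $\tau_k\mapsto\tau_k+\pi$, so Lemma 1 applies to all $M$ slots with $V=\mathbb R^2$. At some $\tau$, every wave in $I$ is missed or is carried at least twice. If no wave were missed, at least $2q+(K-q)=M+1$ slots would be needed. So some wave is missed.

The neighbourhood of this $\tau$ has conditional probability at least $cL^{-q}$. Averaging over the fixed variables proves the bound.

*Case $t$ even and $2K\le M<4K$.* Choose a set $I$ of $M/2-K+1\le K$ waves. Fix the directions outside $I$, and set all phases to zero. For these textures, (1) gives $\omega_{-s}=-\omega_s$.

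Apply Lemma 1 to one slot from each of the $M/2$ opposite pairs. Since $2|I|+(K-|I|)=M/2+1$, some choice of the directions in $I$ has a missed wave. Now vary these $|I|$ directions and all $K$ phases by at most $c/L$. The conditional probability of this neighbourhood is at least $cL^{-|I|-K}=cL^{-(M/2+1)}$. Averaging again proves the bound.

**Upper bound.** The angles and phases form a flat torus $T$ of dimension $2K$. It carries the action of $\Gamma=\{\pm1\}^K\times C_t$, where the $k$-th sign sends $(\alpha_k,\phi_k)$ to $(\alpha_k+\pi,-\phi_k)$.

A rotation with a real eigenvector is $\pm I$. So the action is free for odd $t$. For even $t$, the only nonidentity element with a fixed point is
$$\gamma_0=((-1,\dots,-1),-I).$$
It negates all phases, and its fixed set is $\{\phi\in\{0,\pi\}^K\}$, of dimension $K$.

Divide each circle into $4t$ equal arcs, starting at $0$. This gives an invariant cubical complex. In its barycentric subdivision, let $D$ be the subcomplex spanned by the centres of cubes of dimension greater than $2K-q$. The remaining centres span the $(2K-q)$-skeleton $D'$ of the cubical complex.

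Every simplex of $D$ has dimension at most $q-1\le M-K$. A simplex of $D$ fixed by $\gamma_0$ is a chain of cubes with dimensions in $(2K-q,K]$. Its dimension is therefore at most $q-K-1\le M/2-K$. Since $o(H)=K$ for all $H\le\Gamma$, condition (4) holds. Lemma 4 gives an equivariant Lipschitz map $y:D\to Y$.

For $z\in T$, let $\lambda(z)$ be the sum of its barycentric coordinates at the vertices of $D$. If $\lambda(z)>0$, dividing these coordinates by $\lambda(z)$ defines a point $\Pi(z)\in D$. For $0<\varepsilon<1$, put
$$y^\varepsilon(z)=\min\{1,\lambda(z)/\varepsilon\}\,y(\Pi(z)),$$
with $y^\varepsilon=0$ where $\lambda=0$.

On each simplex, the derivative of $\Pi$ is bounded by $C/\lambda$. Hence $y^\varepsilon$ is $(C/\varepsilon)$-Lipschitz. It is equivariant, and each of its rows has at most one nonzero entry. So (5) defines a $(C/\varepsilon)$-Lipschitz Rot-E encoder on $\mathcal R$.

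This encoder is exact where $\lambda\ge\varepsilon$. The remaining set lies within $C\varepsilon$ of $D'$, which has codimension $q$, so its probability is at most $C\varepsilon^q$. On that set, (6) gives $|f_r-r|\le K$. Taking $\varepsilon=C/L$ yields $\mathcal E(L)\le CL^{-q}$.

**Zero error.** Suppose $M\ge\kappa K$. Triangulate the torus of directions alone in the same way. It has dimension $K$, and all stabilizers have order $\kappa/2$. Condition (4) holds on the whole torus, since $2K\le 2M/\kappa$. Lemma 4 and (5) give an exact Lipschitz encoder. ∎

### E. Proof of Theorem 3

A tied encoder defines a plain LTE with $M'$ slots, with no larger Lipschitz constant and no more pieces in its head. Both lower bounds therefore follow from Theorems 1 and 2 with $t=1$.

For the upper bounds, note that the element $(\ell\mapsto-\ell,\,-I)$ fixes the frequencies of every labelled texture. Any equivariant array $y$ that depends only on the frequencies thus satisfies $y_{-s,-\ell}=y_{s\ell}$. By (5),
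$$\omega_{-s}=-\omega_s,\qquad a_{-s}=a_s,\qquad b_{-s}=-b_s,$$
which is (3).

The array constructed in Sec. C depends only on the frequencies. Since $M'\ge2K$ means $M\ge4K$, this proves exact reproduction.

For $K\le M'<2K$, put $q'=1+M'-K\le K$. Repeat the upper bound of Sec. D on the $K$-dimensional torus of directions, with $D$ spanned by the centres of cubes of dimension greater than $K-q'$. Every stabilizer has order two, and every simplex of $D$ has dimension at most $q'-1=M/2-K$. So (4) holds. The resulting code is tied, and its mean squared error is at most $CL^{-q'}$. ∎

### F. Proof of Proposition 1

We use the elimination argument of Prony's method. Let
$$g(m)=\sum_\nu p_\nu(m)e^{\mathrm i\delta\nu\cdot m},$$
where the frequencies are distinct, $|\nu|<\pi/\delta$, and the $p_\nu$ are nonzero polynomials of degree at most one with $\sum_\nu(1+\deg p_\nu)\le4K$. We claim that a nonempty sum of this form cannot vanish on the patch.

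Fix one frequency $\nu_0$. For each other $\nu$, choose a coordinate $j$ with $e^{\mathrm i\delta\nu_j}\ne e^{\mathrm i\delta(\nu_0)_j}$. The operator $g\mapsto g(\cdot+e_j)-e^{\mathrm i\delta\nu_j}g$ lowers the degree of $p_\nu$, or removes it if it is constant. It preserves the degree of $p_{\nu_0}$ and raises no degree.

After at most $4K-1$ such steps, only the frequency $\nu_0$ remains. If $g$ vanished on the patch, a nonzero polynomial of degree at most one would now vanish on a box with at least two points per side. This is impossible.

Applying the claim to the difference of two textures shows that sampling is injective. By compactness, it is a homeomorphism onto its image.

On $\mathcal R$, a nonzero tangent vector gives the derivative
$$-\sum_k(\rho_k\dot\theta_k\cdot x+\dot\phi_k)\sin(\rho_k\theta_k\cdot x+\phi_k),$$
to which the claim also applies. Sampling is thus a smooth embedding of a compact manifold, and so it is bi-Lipschitz.

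Finally, if $S$ preserves the grid, extend the encoder to all patches by Tietze's theorem and average it over $S$. This leaves it unchanged on the family. ∎
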